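# A Sharp Fit–Risk Trade-off for Neural Tangent Kernel Federated Learning with Fresh Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In neural tangent kernel federated learning (NTK-FL), the server uses sample-wise Jacobians to fit the data of the clients selected in each round. We determine what this fit costs under squared loss when every round brings fresh scalar labels with Gaussian noise of variance at least $\sigma^2$. Let $V$ be the excess risk on the incoming cohort and $L$ the loss on the cohort just fitted, both averaged over $T$ rounds. For two-layer networks with a trained first layer, arbitrary unit inputs, and step counts fixed in advance, we prove
$$V+\sqrt{(\sigma^2+V)L}\ \ge\ (1-\varepsilon)\sigma^2\qquad\text{for }T\ge C.$$
This holds for ReLU networks with Gaussian initialization and width at least $CT^2$, and for activations such as softplus at width at least $C$. The constant $C$ is large but does not depend on $T$, the width, or the input sequence. NTK-FL attains the curve asymptotically on cohorts with orthogonal features. In particular, interpolating every cohort forces an excess risk of about $\sigma^2$ or more, however wide the network is. A weaker curve with nearly the same endpoint for large cohorts covers adaptive step counts. The proofs use a volume-preserving time reversal that applies to every update driven by the current residual.

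## 1. Introduction

A federated learning server usually works with a small cohort of clients at a time. Federated averaging (FedAvg; McMahan et al., 2017) combines their locally trained models. Yue et al. (2022) introduced NTK-FL, in which the server collects Jacobians and runs the linearized training dynamics on the whole cohort. Their Theorem 1 asserts that one round multiplies the squared residual on that cohort by at most $(1-\eta\lambda/2N)^t$. Here $N$ is the number of examples, $\eta$ the learning rate, $\lambda$ the least kernel eigenvalue, and $t$ the number of evolution steps. Their theoretical case for NTK-FL is that this factor is much smaller than the one they obtain for FedAvg.

We ask how far such a guarantee can be pushed before it harms the next cohort. Existing lower bounds leave room for the harm to be negligible. With $d$ parameters, they charge an excess risk of only about $\sigma^2N/d$ for interpolating $N$ noisy labels, and wide networks have $d\gg N$.

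We show that this benefit of overparameterization disappears over many rounds. Our contributions, all for fresh noisy labels and scalar outputs, are as follows.

- **A lower bound without the factor $N/d$.** In a linearized model, any rule driven by the current residual that interpolates each cohort has average excess risk of nearly $\sigma^2$ or more once $TN\gg d$, unless its final predictions are exponentially large in $TN/d$. The rule may be nonlinear and time-varying (Theorem 1).
- **The exact trade-off for linear rules.** If such a rule is linear and contracts the root-mean-square cohort residual by a factor $q$, its excess risk is at least $\frac{1-q}{1+q}\sigma^2$, up to an explicit error term (Theorem 2). NTK-FL attains this value for every $q\in[0,1)$ (Theorem 4).
- **The same limits for the actual algorithm.** We transfer both bounds to sufficiently wide two-layer networks whose Jacobians are recomputed in each round (Theorem 3 and Corollary 1). For smooth convex activations, one fixed width suffices for all large $T$, and the weights need not stay near initialization.

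The results concern the broadcast models, averaged over rounds. They do not cover repeated passes over a fixed pool of labels, which is the setting of the experiments of Yue et al.

## 2. Related Work

**Kernel Methods in Federated Learning.** The NTK describes the training of wide networks (Jacot et al., 2018). Huang et al. (2021) used it to analyze FedAvg. A round of NTK-FL with large $t$ is close to a Gauss–Newton step, for which Zhang et al. (2019) and Cai et al. (2019) proved convergence on a fixed training set. These works give upper bounds. We use none of them, nor the theorems of Yue et al.

**The Price of Fitting Noise.** Interpolating one dataset can be harmless (Bartlett et al., 2020). Muthukumar et al. (2020) and Holzmüller (2021) proved lower bounds for interpolation that are of order $\sigma^2N/d$ when $d\gg N$. The closest result is due to Ghosh and Belkin (2022). For nondegenerate features, they show that a linear predictor with training loss at most $L\le\sigma^2$ has expected excess risk at least $\frac Nd(\sigma-\sqrt L)^2$. Their bound covers all algorithms. We remove the factor $N/d$ for repeated residual updates, and Remark 3 shows that some restriction on the algorithm is necessary.

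**Sequential Projections and Adaptive Filters.** Exact minimum-norm fitting of each cohort is the block Kaczmarz method (Needell and Tropp, 2014). Goldshlager et al. (2025) analyze it on inconsistent systems and construct bad instances. Zhao et al. (2024) give a lower bound on its parameter error, which amounts to a risk of $\sigma^2N/d$ for isotropic orthonormal cohorts.

The value $\frac{1-q}{1+q}$ is the classical misadjustment of the normalized least-mean-squares filter with step $1-q$ (Slock, 1993; Yousef and Sayed, 2001). Our matching upper bound uses the standard energy identity from that literature. Our contribution is the converse, for arbitrary inputs, cohort sizes, and gain matrices, and its extension to nonlinear networks. The volume argument is related to entropy balances in feedback control (Touchette and Lloyd, 2000; Martins and Dahleh, 2008).

## 3. Background and Preliminaries

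Vector norms are Euclidean, unmarked matrix norms are operator norms, and logarithms are natural. A function applied to a matrix of inputs acts on each row.

### 3.1 Federated Learning Model

In round $k\in\{0,\dots,T-1\}$, the selected clients together hold $N$ inputs $\mathbf X_k$ and labels $\mathbf y_k=f^\star(\mathbf X_k)+\boldsymbol\xi_k$. The inputs and the function $f^\star$ are fixed and arbitrary. Put $m=TN$.

**Assumption 1** (Fresh labels). The vectors $\boldsymbol\xi_k\sim\mathcal N(0,\Sigma_k)$ are independent of each other and of the initial model, and $\sigma^2\mathbf I\preceq\Sigma_k\preceq\bar\sigma^2\mathbf I$ with $\sigma>0$.

The covariance may include client-level random effects. For the broadcast models $f^{(k)}$, define
$$\mathbf r_k=\mathbf y_k-f^{(k)}(\mathbf X_k),\qquad \mathbf p_k=\mathbf y_k-f^{(k+1)}(\mathbf X_k),\qquad \mathbf a_k=f^{(k)}(\mathbf X_k)-f^\star(\mathbf X_k).$$
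These are the residual before the update, the residual after it, and the prediction error. Dropping the index means stacking all rounds, so $\mathbf r=\boldsymbol\xi-\mathbf a$. Let
$$V=\frac{\mathbb E\|\mathbf a\|^2}{m},\qquad L=\frac{\mathbb E\|\mathbf p\|^2}{m},\qquad \mathbf h=f^{(T)}(\mathbf X)-f^{(0)}(\mathbf X).$$
If each cohort is drawn from a population independently of the current model, the average of $V$ over the inputs is the mean population excess risk of the broadcast models.

### 3.2 Neural Network Model and NTK-FL

Let $\mathbf J_k$ be the Jacobian of $f(\mathbf w;\mathbf X_k)$ at $\mathbf w^{(k)}$, and let $\mathbf H_k=\mathbf J_k\mathbf J_k^\top$. For scalar outputs, the weight evolution of Yue et al. is
$$\mathbf w^{(k+1)}=\mathbf w^{(k)}+\mathbf J_k^\top B_{t^{(k)}}(\mathbf H_k)\,\mathbf r_k,\qquad B_t(\mathbf H)=\frac\eta N\sum_{u=0}^{t-1}e^{-\eta u\mathbf H/N}.\tag{1}$$
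The step count $t^{(k)}$ belongs to a grid $t_1<\dots<t_\Psi$. Their default choice minimizes the cohort loss. With $\Lambda=\eta t_\Psi/N$, we have $\|B_t(\mathbf H)\|\le\Lambda$ for $\mathbf H\succeq0$.

A *linearized model* has the form $f^{(0)}(\mathbf x)+\langle\psi(\mathbf x),\mathbf w-\mathbf w^{(0)}\rangle$, with fixed features $\psi(\mathbf x)\in\mathbb R^d$. The *two-layer network* of width $n$ is
$$f(\mathbf w;\mathbf x)=\frac1{\sqrt n}\sum_{j=1}^n c_j\,\phi(\mathbf v_j^\top\mathbf x),\qquad\mathbf x\in\mathbb R^{d_1}.\tag{2}$$
As in the analysis of Yue et al., the signs $c_j\in\{\pm1\}$ stay fixed and $\mathbf w=(\mathbf v_j)_j$ is trained.

## 4. Lower Bounds via Time Reversal

### 4.1 Residual Rules

A *residual rule* starts from a fixed $f^{(0)}$ and sets
$$f^{(k+1)}=f^{(k)}+\Phi_k(\mathbf r_k).$$
Here $\Phi_k$ maps vectors to functions, and its values on the $m$ inputs are Borel functions of $\mathbf r_k$. The maps are fixed before the noise is drawn, but may depend on all inputs and on $f^\star$. The rule is *linear* if each $\Phi_k$ is linear. A rule with *$\Psi$ options* has $\Psi$ such maps per round and chooses among them in any way, possibly using all the labels.

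**Examples.** In a linearized model, NTK-FL is a rule with $\Psi$ options, and it is linear if its step counts are fixed in advance. This remains true when the Jacobians are sparsified. FedAvg with local gradient descent and recursive least squares are also linear rules. Clipped or quantized updates give nonlinear rules. Momentum across rounds, weight decay, and replay fall outside the definition.

### 4.2 The Reversal Identity

**Lemma 1.** *For a residual rule, the map $\mathbf y\mapsto\mathbf p-\mathbf a+\mathbf h$ is a bijection of $\mathbb R^m$ that preserves Lebesgue measure. For a linear rule, it is affine with determinant one.*

*Proof.* Reading the updates forward from $f^{(0)}$ gives
$$\mathbf y_k=\mathbf r_k+f^{(0)}(\mathbf X_k)+\sum_{l<k}\Phi_l(\mathbf r_l)(\mathbf X_k).$$
Reading them backward from $f^{(T)}$, define
$$\mathbf z_k=\mathbf r_k+\sum_{l>k}\Phi_l(\mathbf r_l)(\mathbf X_k)=\mathbf r_k+f^{(T)}(\mathbf X_k)-f^{(k+1)}(\mathbf X_k).$$
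Both $\mathbf r\mapsto\mathbf y$ and $\mathbf r\mapsto\mathbf z$ are compositions of maps that translate one block by a function of the others. They are therefore bijections, and they preserve measure by Fubini's theorem. For a linear rule, their matrices are block triangular with identity diagonal. Finally, the definitions give $\mathbf z=\mathbf p-\mathbf a+\mathbf h+(f^{(0)}-f^\star)(\mathbf X)$, whose last term is constant. ∎

The labels spread over the volume of a ball of radius about $\sigma\sqrt m$ or more. The final model can account for little of that volume if $\mathbf h$ is essentially low dimensional. The rest must appear in $\mathbf p-\mathbf a$.

## 5. Analysis of the Trade-off

Let $\mathbb B$ be the centered ball of radius $\sigma\sqrt m$ in $\mathbb R^m$.

**Theorem 1.** *Consider a residual rule with $\Psi$ options under Assumption 1. Let $\varepsilon\in(0,1/3)$ and $\rho=(1-3\varepsilon)\Psi^{-1/N}$. If a fixed matrix $\mathbf W\succeq0$ satisfies $\log\det\big(\mathbf I+\mathbf W/(\rho\sqrt\varepsilon)\big)\le\varepsilon m$, then*
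$$\mathbb P\Big[\|\mathbf a\|+\|\mathbf p\|\le\rho\sigma\sqrt m\ \text{ and }\ \mathbf h\in\mathbf W\mathbb B\Big]\le e^{-\varepsilon^2m}.$$

The proof is in Appendix A. In a linearized model, $\mathbf h$ lies in a fixed subspace of dimension at most $d$. Taking $\mathbf W$ proportional to the projection onto it turns the condition on $\mathbf h$ into
$$\|\mathbf h\|\le\rho\sqrt\varepsilon\,(e^{\varepsilon m/d}-1)\,\sigma\sqrt m,$$
which is mild when $m\gg d$. Adaptive selection helps little, since $\Psi^{-1/N}>0.999$ for $\Psi=20$ and $N=4000$.

For linear rules we obtain the exact curve.

**Theorem 2.** *Consider a linear residual rule in a linearized model with $d$ parameters, under Assumption 1. Put $D=\mathbb E\|\mathbf h\|^2/(\sigma^2m)$. Then*
$$V+\sqrt{(\sigma^2+V)L}\ \ge\ (1-\Delta)\sigma^2,\qquad\Delta=\frac dm\Big[2+\log\Big(1+\frac{Dm^2}{d^2}\Big)\Big].$$

The proof, in Appendix B, uses only the mean and covariance of the noise.

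**Remark 1** (Cost of a per-round guarantee). Let $\Sigma_k=\sigma^2\mathbf I$, and suppose that every round satisfies $\mathbb E\|\mathbf p_k\|^2\le q^2\,\mathbb E\|\mathbf r_k\|^2$. Then $L\le q^2(\sigma^2+V)$, so
$$V\ge\frac{1-q-\Delta}{1+q}\,\sigma^2.$$
When $\Delta\to0$, vanishing excess risk requires $q\to1$. At $q=0$, the test loss $\sigma^2+V$ is asymptotically at least twice the Bayes risk.

We now turn to the nonlinear network, on which (1) is no longer a residual rule.

**Assumption 2** (Network). The inputs have unit norm. The activation $\phi$ is convex, with right derivative $\phi'$ taking values in $[0,1]$. One of the following holds.

1. *ReLU case.* $\phi(z)=\max(z,0)$, and the $\mathbf v_j^{(0)}$ are i.i.d. centered Gaussian vectors with covariance at least $\alpha^2\mathbf I\succ0$.
2. *Smooth case.* $\phi'$ is $\beta$-Lipschitz, and the initial weights are arbitrary.

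A selection of step counts is *causal* if the history through round $k$, including $t^{(k)}$, is independent of all later noise. Selection by cohort loss or by an independent validation set is causal.

**Theorem 3.** *Run NTK-FL on the network (2) under Assumptions 1 and 2. For each $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon,d_1,N,\eta,\sigma,\bar\sigma$, the grid, and $\alpha$ or $\beta$, with the following property. Let $T\ge C$, and let $n\ge CT^2$ in the ReLU case or $n\ge C$ in the smooth case.*

*(a) For every causal selection, with probability at least $1-\varepsilon$,*
$$\|\mathbf a\|+\|\mathbf p\|\ge(1-\varepsilon)\,\Psi^{-1/N}\sigma\sqrt m.$$

*(b) For every sequence of step counts fixed in advance,*
$$V+\sqrt{(\sigma^2+V)L}\ge(1-\varepsilon)\sigma^2.$$

The proof is in Appendix C. We have not optimized $C$, and the value obtained is at least exponential in $d_1$.

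**Corollary 1.** *In the ReLU case of Theorem 3, suppose that each cohort's expected kernel matrix at initialization has least eigenvalue at least $\lambda>0$, and that $t^{(k)}$ minimizes the cohort loss. Let $q=\max\{\eta,\,e^{-\eta t_\Psi\lambda/(2N)}\}$. If $C$ is large enough, depending also on $\lambda$, then with probability at least $1-\varepsilon$,*
$$\frac{\|\mathbf a\|}{\sqrt m}\ge\frac{\Psi^{-1/N}\sigma-q\bar\sigma}{1+q}-\varepsilon.$$

Thus, with large cohorts, a small learning rate, and a sufficiently large $t_\Psi$, the default NTK-FL algorithm has excess risk of nearly $\sigma^2$ or more on every such input sequence.

## 6. Matching Examples

**Theorem 4.** *Let $\Sigma_k=\sigma^2\mathbf I$ and $q\in[0,1)$, and fix any constant step count $t\ge1$.*

*(a) Consider a linearized model with $f^\star=f(\mathbf w^\star;\cdot)$ and $\mathbf H_k=\kappa\mathbf I\succ0$ for all $k$. For a suitable $\eta$, NTK-FL satisfies*
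$$L=q^2(\sigma^2+V),\qquad V\le\frac{1-q}{1+q}\sigma^2+\frac{\kappa\|\mathbf w^{(0)}-\mathbf w^\star\|^2}{(1-q^2)m}.$$

*(b) Consider the ReLU network with standard Gaussian initial weights, independent uniform signs, and $f^\star=0$. Let each cohort consist of $N$ distinct standard basis vectors. For a suitable $\eta$ and each fixed $T$, the limits of $V$ and $L$ as $n\to\infty$ satisfy (a), with $\kappa\|\mathbf w^{(0)}-\mathbf w^\star\|^2$ replaced by $d_1/2$.*

The proof is in Appendix D. In both examples, $V+\sqrt{(\sigma^2+V)L}\le\sigma^2+O(1/T)$. Theorems 2 and 3(b) are therefore sharp along the whole curve.

**Remark 2** (Comparison with FedAvg). In example (a), split each cohort among $M$ clients who run local gradient descent to convergence. Their averaged update is $\mathbf J_k^\top\mathbf r_k/(M\kappa)$, which corresponds to $q=1-1/M$. Hence FedAvg has $\limsup_{T\to\infty}V\le\sigma^2/(2M-1)$. Interpolating NTK-FL has $V\to\sigma^2$ by Theorems 2 and 4, because identity (6) gives $D=O(m)$. Its better per-round contraction costs a factor of at least $2M-1$ in excess risk.

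**Remark 3** (Both restrictions are needed). Let $\psi(\mathbf x)=\mathbf x$, $f^\star=f^{(0)}=0$, and $\Sigma_k=\sigma^2\mathbf I$. If the $m\le d$ inputs are distinct basis vectors, interpolation gives $V=L=0$. Many rounds are therefore necessary.

Now let each cohort be a uniformly random set of $N$ basis vectors. A server with extra memory can keep the running mean of the labels at each basis vector. It broadcasts these means, overwritten by the latest labels on the latest cohort. This gives $L=0$ and $V\to\sigma^2N/d$, so the bounds do not extend to all algorithms.

## 7. Conclusion and Future Work

With fresh noisy labels, the per-round contraction of NTK-FL has an unavoidable long-run price in excess risk. We have determined that price exactly for step counts fixed in advance, and shown that additional width does not remove it.

Two questions remain open. We do not know whether nonlinear residual rules obey the exact curve of Theorem 2 between its endpoints. We also do not know whether the ReLU result holds for all large $T$ at a fixed width.

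## Appendix A. Proof of Theorem 1

On the event in question, $\mathbf p-\mathbf a+\mathbf h\in\rho\mathbb B+\mathbf W\mathbb B$. For every $\mathbf u$, Cauchy–Schwarz and $\mathbf u^\top\mathbf W\mathbf u\ge0$ give
$$\rho\|\mathbf u\|+\|\mathbf W\mathbf u\|\le\sqrt{1+\varepsilon}\,\sqrt{\rho^2\|\mathbf u\|^2+\|\mathbf W\mathbf u\|^2/\varepsilon}\le\sqrt{1+\varepsilon}\,\big\|(\rho\mathbf I+\mathbf W/\sqrt\varepsilon)\mathbf u\big\|.$$
Comparing support functions,
$$\rho\mathbb B+\mathbf W\mathbb B\subseteq\sqrt{1+\varepsilon}\,(\rho\mathbf I+\mathbf W/\sqrt\varepsilon)\,\mathbb B.$$
The set on the right has volume at most $(\rho e^{3\varepsilon/2})^m\operatorname{vol}\mathbb B$.

Apply Lemma 1 to each of the $\Psi^T=\Psi^{m/N}$ sequences of options. However the options are selected, the event forces $\mathbf y$ into a fixed set of volume at most
$$\big((1-3\varepsilon)e^{3\varepsilon/2}\big)^m\operatorname{vol}\mathbb B\le(1-\varepsilon)^m\operatorname{vol}\mathbb B.$$

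Whitening $\mathbf y$ multiplies volumes by at most $\sigma^{-m}$. Among sets of a given volume, a centered ball has the largest standard Gaussian measure. By the Chernoff bound, the probability is at most
$$\mathbb P\big[\chi_m^2\le(1-\varepsilon)^2m\big]\le\exp\big(m[\log(1-\varepsilon)+\varepsilon-\varepsilon^2/2]\big)\le e^{-\varepsilon^2m}.\qquad∎$$

## Appendix B. Proof of Theorem 2

We begin with a scalar inequality.

**Lemma 2.** *Let $v,\ell\ge0$, $q,s>0$, and $b=\sqrt{\ell/(1+v)}$. If $0\le x\le\ell+v(1+2b)$, then*
$$\log(x+s)\le2s+\frac{1+q}2\Big[(2+q)v+\frac\ell q-(2-q)\Big].$$

*Proof.* Let $\chi(x)=x-1-\frac{(x-1)^2}{2\max(1,x)}$. This function is increasing and 2-Lipschitz on $[0,\infty)$. It dominates $\log x$, by the Taylor series for $x\le1$ and because $\chi(x)=(x-1/x)/2$ for $x\ge1$. Hence $\log(x+s)\le2s+\chi(\bar x)$, where $\bar x=\ell+v(1+2b)$.

Put $g=(1+v)(1+b)-2$. Then $\bar x=1+(1+b)g$ and $\max(1,\bar x)\le(1+v)(1+b)^2$. Therefore
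$$\begin{aligned}\chi(\bar x)&\le(1+b)g-\frac{g^2}{2(1+v)}\\&\le(1+q)g+\frac{1+v}2(b-q)^2\\&\le(1+q)\Big[g+\frac{(1+v)(b-q)^2}{2q}\Big].\end{aligned}$$
The last bracket equals $\frac12[(2+q)v+\ell/q-(2-q)]$. ∎

For a linear rule, $\mathbf r,\mathbf a,\mathbf p,\mathbf h$ are affine in $\boldsymbol\xi$. Let $\mathbf A,\mathbf M,\mathbf P$ be the linear parts of $\mathbf r$, $\mathbf p-\mathbf a$, and $\mathbf h$. Let $mV_0$ and $mL_0$ be the squared Frobenius norms of the linear parts of $\mathbf a$ and $\mathbf p$. Since $\mathbf a_k$ depends only on earlier noise, $\|\mathbf A\|_F^2=m(1+V_0)$.

**Lemma 3.** *For every linear residual rule and all $q,s>0$,*
$$(2+q)V_0+\frac{L_0}q\ge2-q-2\Delta_s,\qquad\Delta_s=2s+\frac1m\log\det\Big(\mathbf I+\frac{\mathbf P^\top\mathbf P}s\Big).$$

*Proof.* Lemma 1 gives $\det(\mathbf M+\mathbf P)=1$. Write $\mathbf M+\mathbf P=[\mathbf M,\ \sqrt s\,\mathbf I]\,[\mathbf I,\ \mathbf P^\top/\sqrt s]^\top$. By Cauchy–Binet and Cauchy–Schwarz,
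$$1\le\det(\mathbf M\mathbf M^\top+s\mathbf I)\,\det(\mathbf I+\mathbf P^\top\mathbf P/s).\tag{3}$$

To bound the first factor, keep only the linear parts and let $\boldsymbol\xi$ have identity covariance. Then $\mathbf M\mathbf M^\top$ is the covariance of $\mathbf p-\mathbf a$. In round $k$, choose an orthonormal basis in which $\operatorname{Cov}(\mathbf a_k)=\operatorname{diag}(v_i)$. In this basis, $\operatorname{Cov}(\mathbf r_k)=\operatorname{diag}(1+v_i)$, and $\mathbf p_k=\mathbf Q\mathbf r_k$ for a fixed matrix $\mathbf Q$. Consequently,
$$\ell_i:=\mathbb Ep_{k,i}^2\ge Q_{ii}^2(1+v_i),\qquad\mathbb E[p_{k,i}a_{k,i}]=-Q_{ii}v_i.$$
The corresponding diagonal entry of $\mathbf M\mathbf M^\top$ is
$$x_i=\ell_i+v_i+2Q_{ii}v_i\le\ell_i+v_i\Big(1+2\sqrt{\ell_i/(1+v_i)}\Big).$$
Hadamard's inequality and Lemma 2, summed over all $m$ coordinates, give
$$\frac1m\log\det(\mathbf M\mathbf M^\top+s\mathbf I)\le2s+\frac{1+q}2\Big[(2+q)V_0+\frac{L_0}q-(2-q)\Big].$$
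By (3), the bracket is at least $-2\Delta_s/(1+q)\ge-2\Delta_s$. ∎

*Proof of Theorem 2.* The noise is centered with covariance at least $\sigma^2\mathbf I$. Thus $V\ge\sigma^2V_0$, $L\ge\sigma^2L_0$, and $\|\mathbf P\|_F^2\le Dm$. Since $\mathbf P$ has rank at most $d$, concavity of the logarithm gives
$$\log\det(\mathbf I+\mathbf P^\top\mathbf P/s)\le d\log\big(1+Dm/(sd)\big).$$
For $s=d/m$ we obtain $\Delta_s\le\Delta$. Lemma 3 now yields
$$2V+q(\sigma^2+V)+L/q\ge2(1-\Delta)\sigma^2.$$
Take the infimum over $q>0$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

We first show that the kernel is essentially low dimensional, uniformly over all weights. The packing argument is that of Dudley (1978). Throughout,
$$\nabla f(\mathbf w;\mathbf x)=n^{-1/2}\big(c_j\phi'(\mathbf v_j^\top\mathbf x)\,\mathbf x\big)_j,$$
which has norm at most one.

**Lemma 4.** *For $c,\delta>0$ there is $m_0=m_0(c,\delta,d_1)$ with the following property. For all widths and weights, the kernel matrix $\mathbf K$ of any $m'\ge m_0$ unit inputs satisfies $\log\det(\mathbf I+c\mathbf K)\le\delta m'$.*

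*Proof.* Put $\theta=\delta/(2c)$ and
$$\varrho(\mathbf x,\mathbf x')=\frac1n\sum_j\big|\phi'(\mathbf v_j^\top\mathbf x)-\phi'(\mathbf v_j^\top\mathbf x')\big|.$$
Draw $j$ uniformly, and draw $u$ uniformly from $(0,1)$. The set $\{\mathbf x:\phi'(\mathbf v_j^\top\mathbf x)\ge u\}$ is a closed half-space or is trivial. It separates $\mathbf x$ from $\mathbf x'$ with probability $\varrho(\mathbf x,\mathbf x')$.

Suppose $\zeta\ge2$ points have pairwise distances greater than $\theta$. By a union bound, $l=\lceil2\theta^{-1}\log\zeta\rceil$ independent such sets separate all pairs with positive probability. Since $l$ half-spaces produce at most $(l+1)^{d_1}$ membership patterns, $\zeta\le(2\theta^{-1}\log\zeta+2)^{d_1}$. Hence $\zeta\le\zeta_0(d_1,\theta)$.

Take a maximal separated set. Consider the span of the vectors $(c_j\phi'(\mathbf v_j^\top\mathbf x')\mathbf u)_j$, with $\mathbf x'$ in this set and $\mathbf u\in\mathbb R^{d_1}$. It has dimension at most $d_1\zeta_0$, and every gradient has squared distance at most $\theta$ from it. Orthogonal projection gives $\mathbf K=\mathbf K_1+\mathbf K_2$ with positive semidefinite summands, $\operatorname{rank}\mathbf K_1\le d_1\zeta_0$, $\|\mathbf K_1\|\le m'$, and $\operatorname{tr}\mathbf K_2\le\theta m'$. Therefore
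$$\log\det(\mathbf I+c\mathbf K)\le d_1\zeta_0\log(1+cm')+\delta m'/2,$$
which is at most $\delta m'$ for large $m'$. ∎

**Windows.** Divide the rounds into consecutive windows of between $T_0$ and $2T_0$ rounds. Consider a window with $m'$ examples and starting weights $\bar{\mathbf w}$. Its *frozen run* applies (1) to the model linearized at $\bar{\mathbf w}$, with the same labels and step counts as the real run. We mark its quantities with bars.

Let $\mathbf K$ be the window's kernel matrix at $\bar{\mathbf w}$. Let $\bar{\mathbf B}$ be block diagonal, with blocks $\bar{\mathbf B}_k=B_{t^{(k)}}(\bar{\mathbf H}_k)$. Then
$$\bar{\mathbf h}=\mathbf K\bar{\mathbf B}\bar{\mathbf r},\qquad\|\bar{\mathbf B}\|\le\Lambda.\tag{4}$$
Conditional on the history before the window, the frozen run is a residual rule with $\Psi$ options, and its noise satisfies Assumption 1. Define
$$\omega(R)=\max_{\mathbf x\text{ in the window}}\frac1n\sum_j\Big[\phi'\Big(\bar{\mathbf v}_j^\top\mathbf x+\frac R{\sqrt n}\Big)-\phi'\Big(\bar{\mathbf v}_j^\top\mathbf x-\frac R{\sqrt n}\Big)\Big].$$
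This quantity is determined at the start of the window. We also use the following consequence of (1), valid for every step count in the grid:
$$\|\mathbf v_j^{(k+1)}-\mathbf v_j^{(k)}\|\le\Lambda\sqrt{N/n}\,\|\mathbf r_k\|.\tag{5}$$

**Lemma 5.** *Given $R_0$, put $R=\Lambda R_0\sqrt{2NT_0}$. There is $C_0=C_0(T_0,R_0,N,\Lambda)$ such that, in any window where the real run has $\|\mathbf r\|\le R_0$,*
$$\|\mathbf a-\bar{\mathbf a}\|+\|\mathbf p-\bar{\mathbf p}\|\le C_0\sqrt{\omega(R)}.$$

*Proof.* Write $\omega=\omega(R)$. Implied constants depend only on $T_0,R_0,N,\Lambda$. By (5), each neuron stays within $R/\sqrt n$ of its starting value. On this convex set of weights, monotonicity of $\phi'$ gives $\|\nabla f(\mathbf w;\mathbf x)-\nabla f(\bar{\mathbf w};\mathbf x)\|^2\le\omega$ for every input of the window.

For positive semidefinite matrices, $\|B_t(\mathbf H)-B_t(\mathbf H')\|\le\Lambda^2\|\mathbf H-\mathbf H'\|$. The real weight increment is therefore $\bar{\mathbf J}_k^\top\bar{\mathbf B}_k\mathbf r_k+O(\sqrt\omega)$. Integrating the gradient along this increment gives, for rounds $k,l$ of the window,
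$$f^{(k+1)}(\mathbf X_l)-f^{(k)}(\mathbf X_l)=\bar{\mathbf J}_l\bar{\mathbf J}_k^\top\bar{\mathbf B}_k\mathbf r_k+O(\sqrt\omega).$$

Let $\mathbf S$ be the strictly block lower triangular part of $\mathbf K\bar{\mathbf B}$. The two runs share their labels and starting predictions, so $(\mathbf I+\mathbf S)(\mathbf r-\bar{\mathbf r})=O(\sqrt\omega)$. Since $\|\mathbf S\|\le\Lambda m'$ and $\mathbf S^{2T_0}=0$, we have $\|(\mathbf I+\mathbf S)^{-1}\|=O(1)$. Thus $\bar{\mathbf a}-\mathbf a=\mathbf r-\bar{\mathbf r}=O(\sqrt\omega)$. The case $l=k$ of the last display then bounds $\mathbf p-\bar{\mathbf p}$. ∎

Given $R$ and $\omega_0>0$, call a window *regular* if $\omega(R)\le\omega_0$.

**Lemma 6.** *Fix $R,\omega_0,c_0,\delta>0$, and let $C$ be large enough. Outside an event of probability $\delta$, all windows are regular whenever the full run has $\|\mathbf r\|\le c_0\sqrt m$.*

*Proof.* In the smooth case, $\omega(R)\le2\beta R/\sqrt n$ for all weights.

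In the ReLU case, (5) shows that each neuron moves by at most $c_0\Lambda m/\sqrt n\le c_0\Lambda N/\sqrt C$ over the full run. For large $C$, a neuron can therefore contribute to $\omega(R)$ at $\mathbf x$ only if $|\mathbf x^\top\mathbf v_j^{(0)}|\le\alpha\omega_0/2$. This event has probability at most $\omega_0/2$. By Hoeffding's inequality, the fraction of such neurons is at most $\omega_0$ for all $m$ inputs, except with probability $me^{-n\omega_0^2/2}$. Since $m\le N\sqrt n$, this is at most $\delta$ for large $C$. ∎

*Proof of Theorem 3(a).* Let $\delta=\varepsilon/5$ and $\rho=(1-3\delta)\Psi^{-1/N}$. By Lemma 4, choose $T_0$ so that, in every window, $\mathbf W=3\Lambda(\bar\sigma/\sigma)\mathbf K$ satisfies the hypothesis of Theorem 1 with parameter $\delta$. Enlarge $T_0$ so that
$$e^{-\delta^2m'}+\mathbb P[\chi^2_{m'}>4m']\le\delta^2\qquad\text{for all }m'\ge NT_0.$$
Set $R_0=3\bar\sigma\sqrt{2NT_0}$, and choose $\omega_0$ with $C_0\sqrt{\omega_0}\le\delta\rho\sigma$.

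Call a window *bad* if it is regular and its real run has $\|\mathbf a\|+\|\mathbf p\|\le(1-\delta)\rho\sigma\sqrt{m'}$. Suppose a bad window has $\|\boldsymbol\xi\|\le2\bar\sigma\sqrt{m'}$. Then $\|\mathbf r\|\le R_0$, and Lemma 5 gives $\|\bar{\mathbf a}\|+\|\bar{\mathbf p}\|\le\rho\sigma\sqrt{m'}$. It follows that $\|\bar{\mathbf r}\|\le3\bar\sigma\sqrt{m'}$, so $\bar{\mathbf h}\in\mathbf W\mathbb B$ by (4). By Theorem 1, each window is bad with probability at most $\delta^2$.

With probability at least $1-3\delta$, three things hold for the full run:

- Bad windows contain at most $\delta m$ examples, by Markov's inequality.
- The noise satisfies $\|\boldsymbol\xi\|\le2\bar\sigma\sqrt m$.
- The conclusion of Lemma 6 holds with $c_0=3\bar\sigma$.

If $\|\mathbf a\|>\sigma\sqrt m$, we are done. Otherwise every window is regular, and Minkowski's inequality over the windows $I$ gives
$$\|\mathbf a\|+\|\mathbf p\|\ge\Big(\sum_I(\|\mathbf a_I\|+\|\mathbf p_I\|)^2\Big)^{1/2}\ge(1-\delta)^{3/2}\rho\sigma\sqrt m\ge(1-\varepsilon)\Psi^{-1/N}\sigma\sqrt m.\qquad∎$$

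*Proof of Theorem 3(b).* We may assume $V<\sigma^2$. Let $\delta=\varepsilon/11$ and $c=\Lambda/\delta$, and choose $T_0$ by Lemma 4 for this pair. Fix $q\in[\delta,1]$. All constants below are uniform in $q$. In a regular window, condition on the past and define
$$Z=\sigma^{-2}\big[(2+q)\|\mathbf a\|^2+\|\mathbf p\|^2/q\big].$$
The frozen run is now a linear rule. Its value of $Z$ has the form $\bar Z=\|\mathbf b+\mathbf G\boldsymbol\xi/\sigma\|^2$, where $\|\mathbf G\|_F^2=m'[(2+q)V_0+L_0/q]$. The bound on $(\mathbf I+\mathbf S)^{-1}$ in Lemma 5 gives $\|\mathbf G\|_F\le C_1(T_0,N,\Lambda,\delta)$.

*Step 1: the frozen run.* We claim that $\|\mathbf G\|_F^2\ge m'(2-q-12\delta)$. This is clear if $V_0\ge1$. Otherwise $\|\mathbf A\|_F^2\le2m'$. By (4), $\mathbf P=\mathbf K\bar{\mathbf B}\mathbf A$. Put $\mathbf E=\mathbf I+c\mathbf K$, so that $\mathbf E^{-2}\preceq\mathbf I$ and $\|\mathbf E^{-1}\mathbf K\|\le1/c$. Conjugating by $\mathbf E^{-1}$ gives
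$$\log\det\Big(\mathbf I+\frac{\mathbf P\mathbf P^\top}\delta\Big)\le2\log\det\mathbf E+\frac{\|\mathbf E^{-1}\mathbf P\|_F^2}\delta\le2\delta m'+\frac{2\Lambda^2m'}{c^2\delta}=4\delta m'.$$
Lemma 3 with $s=\delta$ proves the claim.

*Step 2: truncation.* Anderson's inequality (1955) implies that $\mathbb P[\|\mathbf u+\mathbf g\|\le x]\le\mathbb P[\|\mathbf g\|\le x]$ for every centered Gaussian vector $\mathbf g$ and fixed $\mathbf u$. Write $\boldsymbol\xi/\sigma$ as a standard Gaussian vector $\mathbf g_0$ plus an independent remainder. It follows that $\bar Z$ stochastically dominates $Z_0=\|\mathbf G\mathbf g_0\|^2$. Since $\mathbb EZ_0^2\le3C_1^4$, the choice $U=3C_1^4/\delta$ gives
$$\mathbb E\min(\bar Z,U)\ge\mathbb EZ_0-\mathbb EZ_0^2/U\ge\|\mathbf G\|_F^2-\delta.$$

*Step 3: the real run.* Choose $R_1$ so that $U\,\mathbb P[\|\boldsymbol\xi\|>R_1]\le\delta$ in every window, and put $R_0=R_1+\sigma\sqrt U$. If $Z\le U$ and $\|\boldsymbol\xi\|\le R_1$, then $\|\mathbf r\|\le R_0$. For small enough $\omega_0$, Lemma 5 then gives $\bar Z\le Z+\delta$. In all cases,
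$$Z\ge\min(\bar Z,U)-\delta-U\,\mathbb 1[\|\boldsymbol\xi\|>R_1].$$
The conditional mean of $Z$ in a regular window is thus at least $m'(2-q-15\delta)$.

*Step 4: summing the windows.* For the full run, $\mathbb E\|\mathbf r\|^2\le4\bar\sigma^2m$. By Markov's inequality and Lemma 6 with $c_0=2\bar\sigma/\sqrt\delta$, each window is regular with probability at least $1-2\delta$. Since $Z\ge0$, summation gives
$$2V+q(\sigma^2+V)+L/q\ge(2-19\delta)\sigma^2.$$
Let $q_0=\sqrt{L/(\sigma^2+V)}$. If $q_0\ge1$, the theorem is immediate. Otherwise take $q=\max(q_0,\delta)$. The left side is then at most $2V+2\sqrt{(\sigma^2+V)L}+2\delta\sigma^2$, and the result follows. ∎

*Proof of Corollary 1.* Fix a small $\delta\le\lambda/(6N)$. For large $C$, the following hold together with probability at least $1-\varepsilon$. The last two follow from Hoeffding's inequality and a union bound.

- Theorem 3(a) holds with parameter $\delta$.
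- The noise satisfies $\|\boldsymbol\xi\|\le(1+\delta)\bar\sigma\sqrt m$.
- For each input, at most $\delta n$ neurons have $|\mathbf x^\top\mathbf v_j^{(0)}|\le\alpha\delta/2$.
- At initialization, every entry of every cohort kernel is within $\delta$ of its mean.

We may assume $\|\mathbf a\|\le\sigma\sqrt m$. By (5), all iterates and all candidate updates then keep each neuron within $\alpha\delta/2$ of initialization. At most $\delta n$ neurons can change their activation on any given input. Hence $\mathbf H_k\succeq(\lambda-3N\delta)\mathbf I\succeq\frac\lambda2\mathbf I$. By (5) again, each candidate's linearization error on the cohort has norm at most $\delta N\Lambda\|\mathbf r_k\|$.

Let $\nu\in[\lambda/2,N]$ be an eigenvalue of $\mathbf H_k$, and put $x=\eta\nu/N$. The corresponding eigenvalue of $\mathbf I-\mathbf H_kB_t(\mathbf H_k)$ is
$$1-\frac x{1-e^{-x}}(1-e^{-tx})\in[-x,\,e^{-tx}],$$
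because $1\le x/(1-e^{-x})\le1+x$. The selected candidate is at least as good as the one with $t=t_\Psi$. Thus $\|\mathbf p_k\|\le q'\|\mathbf r_k\|$ with $q'=q+\delta N\Lambda$, and
$$(1-\delta)\Psi^{-1/N}\sigma\sqrt m\le(1+q')\|\mathbf a\|+q'(1+\delta)\bar\sigma\sqrt m.$$
Taking $\delta$ small enough proves the claim. ∎

## Appendix D. Proof of Theorem 4

(a) With $x=\eta\kappa/N$, we have $\kappa B_t(\kappa\mathbf I)=\big(x\sum_{u<t}e^{-ux}\big)\mathbf I$. The scalar factor is continuous, vanishes at $x=0$, and is at least one at $x=1$. Choose $\eta$ so that it equals $1-q$.

The update is then $(1-q)\mathbf J_k^\top\mathbf r_k/\kappa$, so $\mathbf p_k=q\mathbf r_k$. Since $\boldsymbol\xi_k$ is independent of $\mathbf a_k$, this gives $L=q^2(\sigma^2+V)$. For $\mathbf e_k=\mathbf w^{(k)}-\mathbf w^\star$, we have $\mathbf a_k=\mathbf J_k\mathbf e_k$. Expanding the square gives
$$\kappa\,\mathbb E\|\mathbf e_{k+1}\|^2-\kappa\,\mathbb E\|\mathbf e_k\|^2=-(1-q^2)\,\mathbb E\|\mathbf a_k\|^2+(1-q)^2N\sigma^2.\tag{6}$$
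Sum over $k$ and use $\mathbb E\|\mathbf e_T\|^2\ge0$.

(b) Choose $\eta$ as in (a) with $\kappa=1/2$, and fix $T$. Let $\mathbf F\in\mathbb R^{d_1}$ list the initial outputs at the basis vectors. Because the signs are independent and uniform, $\mathbf F$ is centered, its covariance does not depend on $n$, and $\mathbb E\|\mathbf F\|^2=d_1/2$. Its fourth moments are bounded uniformly in $n$.

The network is 1-Lipschitz in $\mathbf w$. Induction on (1) therefore gives
$$\|\mathbf a\|+\|\mathbf p\|+\|\mathbf r\|\le C_T(\|\mathbf F\|+\|\boldsymbol\xi\|),$$
with $C_T$ independent of $n$. In particular, the squares of these norms are uniformly integrable.

Treat all $T$ rounds as one window. As $n\to\infty$, we have $\omega(R)\to0$ for each $R$ and $\mathbf K\to\frac12\mathbf X\mathbf X^\top$, both in probability. Compare the network with the linearized model that has $\psi(\mathbf x)=\mathbf x/\sqrt2$, $\mathbf w^{(0)}=\sqrt2\,\mathbf F$, and $\mathbf w^\star=0$. By Lemma 5 and continuity of the frozen run in $\mathbf K$, the two pairs $(\mathbf a,\mathbf p)$ differ by a vector that tends to zero in probability.

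Uniform integrability shows that $V$ and $L$ converge to their values in this linearized model. Part (a) applies to it, with $\kappa\,\mathbb E\|\mathbf w^{(0)}\|^2=d_1/2$. ∎
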